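\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The monotone tail ratio property of Student's distributions\\ by one change of variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pinelis proved that the tail functions $G_p$ of Student's distributions have a monotone ratio: if the degrees of freedom satisfy $0<p<q\le\infty$, then $G_q/G_p$ is strictly decreasing on $[0,\infty)$. We give a short, self-contained proof. A single substitution writes the Mills ratio at any $x\ge0$ as an integral whose integrand is visibly decreasing in $p$. No property of the gamma function and no analysis of the likelihood ratio is needed.
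\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 60E15; secondary 62E15.

\noindent\textbf{Keywords:} Student's distribution, monotone tail ratio, Mills ratio, hazard rate order.

\section{Summary and discussion}

For a real number $p>0$ of degrees of freedom, Student's density is
\begin{equation*}
f_p(x):=c_p\Big(1+\frac{x^2}{p}\Big)^{-(p+1)/2},\qquad x\in\mathbb R,
\end{equation*}
and its limiting form is the standard normal density $f_\infty(x):=c_\infty e^{-x^2/2}$. Here the $c_p$ are normalizing constants, whose values will play no role. For $p\in(0,\infty]$, define the tail function and the Mills ratio by
\begin{equation*}
G_p(x):=\int_x^\infty f_p(u)\dd u,\qquad m_p(x):=\frac{G_p(x)}{f_p(x)}.
\end{equation*}
A real number divided by $\infty$ is understood to be $0$.

A monotone likelihood ratio is the usual source of a monotone tail ratio. It is not available here, since for $p<q$ the ratio $f_q/f_p$ rises on $[0,1]$ and falls on $[1,\infty)$. Nevertheless, the following holds.

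\begin{theorem}[Pinelis {\cite[Theorem~1.1]{pinelis}}]\label{th:main}
Let $0<p<q\le\infty$. Then $G_q/G_p$ is strictly decreasing on $[0,\infty)$. Consequently, $G_q(x)<G_p(x)$ for every $x>0$.
\end{theorem}

The purpose of this note is to prove Theorem~\ref{th:main} more simply. Because $(\ln G_p)'=-1/m_p$, it is enough to show that $m_p(x)$ strictly decreases in $p$ for each $x\ge0$. This can be read off the formula in Lemma~\ref{lem:mills} below. The same formula gives slightly more.

\begin{corollary}\label{cor:more}
Let $0<p<q\le\infty$.
\begin{enumerate}
\item[(i)] For every $x\ge0$,
\begin{equation}\label{eq:sharper}
\frac{m_q(x)}{m_p(x)}<\frac{1+x^2/q}{1+x^2/p},
\end{equation}
and the quotient of the two sides tends to $1$ as $x\to\infty$.
\item[(ii)] In particular, $f_p(0)<f_q(0)$.
\end{enumerate}
\end{corollary}

Let us compare this approach with earlier ones. For integer degrees of freedom, the inequality $G_q<G_p$ on $(0,\infty)$ is old; Dunn \cite{dunn} mentions a proof due to Mickey. The proof of Theorem~\ref{th:main} in \cite{pinelis} differentiates $\ln G_p$ in $p$ and applies a l'Hospital-type rule for monotonicity. It also needs the inequality $\frac{\mathrm d}{\mathrm dp}f_p(0)>0$, which is obtained there from Gauss's integral for the digamma function.

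The simplest earlier argument that we know is that of Derbazi \cite[Theorem~2.1 and Example~2.5]{derbazi}, where the conclusion is stated in non-strict form and for finite $q$; see also the related criteria in \cite{derbazi-kernel}. It has four steps:
\begin{enumerate}
\item $f_q/f_p$ is unimodal on $[0,\infty)$, by differentiation.
\item $f_q(0)\ge f_p(0)$, by the concavity and the recurrence relation of the digamma function, as in Ley and Neven \cite{ley-neven}.
\item Hence the densities cross once on $[0,\infty)$, and so $G_q\le G_p$ there.
\item The hazard rates $1/m_p$ and $1/m_q$ are compared separately where $f_q\ge f_p$ and where $f_q<f_p$.
\end{enumerate}
The proof below replaces all four steps with one substitution. The normalizing constant cancels in $m_p$, so the comparison of $f_p(0)$ with $f_q(0)$, which both earlier proofs need as an input, becomes a consequence. All $x\ge0$ are treated at once, and strictness and the case $q=\infty$ require no limiting argument.

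The substitution itself is classical. Our variable of integration is half the increment, from $x$ to $u$, of the function $p\ln(1+u^2/p)$ used by Wallace \cite{wallace} in normal approximations to $G_p$. Such logarithmic substitutions are also standard in the asymptotic analysis of Student's distribution and the incomplete beta function; see e.g.\ \cite{gst,nemes}. We recall the normalized ratio $m_p(x)/(1+x^2/p)$ from the work of Soms on bounds for Student tails; see e.g.\ \cite{soms}. We therefore claim no priority for the identity \eqref{eq:mills} or for Corollary~\ref{cor:more}. Our contribution is the observation that, in this variable, Theorem~\ref{th:main} reduces to a pointwise comparison of integrands. We have not found this argument in the literature.

\section{Proofs}

For $p\in(0,\infty]$ and $t>0$, let
\begin{equation}\label{eq:w}
w_p(t):=\int_0^{2t}e^{-s/p}\dd s,
\end{equation}
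so that $w_p(t)=p(1-e^{-2t/p})$ for finite $p$, and $w_\infty(t)=2t$.

\begin{lemma}\label{lem:mills}
For all $p\in(0,\infty]$ and $x\ge0$,
\begin{equation}\label{eq:mills}
m_p(x)=\Big(1+\frac{x^2}{p}\Big)\int_0^\infty\frac{e^{-t}\dd t}{\sqrt{x^2+w_p(t)}}.
\end{equation}
\end{lemma}

\begin{proof}
In the integral $m_p(x)=\int_x^\infty f_p(u)\dd u/f_p(x)$, substitute
$u=e^{t/p}\sqrt{x^2+w_p(t)}$. That is,
\begin{equation*}
p+u^2=(p+x^2)e^{2t/p}\quad\text{if }p<\infty,\qquad
u^2=x^2+2t\quad\text{if }p=\infty.
\end{equation*}
In both cases $t\mapsto u$ is a smooth increasing bijection of $(0,\infty)$ onto $(x,\infty)$, and
\begin{equation*}
\frac{f_p(u)}{f_p(x)}=e^{-t-t/p},\qquad
\frac{\mathrm du}{\mathrm dt}=\frac{(1+x^2/p)\,e^{2t/p}}{u}
=\frac{(1+x^2/p)\,e^{t/p}}{\sqrt{x^2+w_p(t)}}.
\end{equation*}
Multiplying these two expressions and integrating in $t$ gives \eqref{eq:mills}.
\end{proof}

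\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $x\ge0$. By \eqref{eq:w}, $w_p(t)$ is strictly increasing in $p\in(0,\infty]$ for each $t>0$. So the integral in \eqref{eq:mills}, which is finite by the lemma, is strictly decreasing in $p$. The factor $1+x^2/p$ is nonincreasing in $p$. Hence $m_q(x)<m_p(x)$, and
\begin{equation*}
\frac{\mathrm d}{\mathrm dx}\ln\frac{G_q(x)}{G_p(x)}=\frac1{m_p(x)}-\frac1{m_q(x)}<0.
\end{equation*}
Thus $G_q/G_p$ is strictly decreasing on $[0,\infty)$. Since $G_p(0)=G_q(0)=\frac12$ by symmetry, this ratio is less than $1$ on $(0,\infty)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:more}]
Denote the integral in \eqref{eq:mills} by $R_p(x)$. Inequality \eqref{eq:sharper} says that $R_q(x)<R_p(x)$, which was just shown, and the quotient of its two sides is $R_q(x)/R_p(x)$. For every $p\in(0,\infty]$, dominated convergence gives
\begin{equation*}
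xR_p(x)=\int_0^\infty\frac{e^{-t}\dd t}{\sqrt{1+w_p(t)/x^2}}\longrightarrow1
\qquad\text{as }x\to\infty.
\end{equation*}
This proves (i). For (ii), put $x=0$ in \eqref{eq:sharper} and use $m_p(0)=1/(2f_p(0))$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{derbazi}
Z.~Derbazi.
Stochastic ordering under weaker likelihood-ratio shape conditions.
arXiv:2605.11973, 2026.

\bibitem{derbazi-kernel}
Z.~Derbazi.
Kernel characterisations of stochastic orders within parametric density families.
arXiv:2605.18751, 2026.

\bibitem{dunn}
O.~J. Dunn.
A property of the multivariate $t$ distribution.
\emph{Ann. Math. Statist.}, 36(2):712--714, 1965.

\bibitem{gst}
A.~Gil, J.~Segura, and N.~M. Temme.
A new asymptotic representation and inversion method for the Student's $t$ distribution.
arXiv:2012.09789, 2020.

\bibitem{ley-neven}
C.~Ley and A.~Neven.
The value at the mode in multivariate $t$ distributions: a curiosity or not?
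arXiv:1211.1174, 2012.

\bibitem{nemes}
G.~Nemes and A.~B. Olde Daalhuis.
Uniform asymptotic expansion for the incomplete beta function.
arXiv:1609.02827, 2016.

\bibitem{pinelis}
I.~Pinelis.
Monotone tail and moment ratio properties of Student's family of distributions.
\emph{Math. Methods Statist.}, 24(1):74--79, 2015. arXiv:1101.3289.

\bibitem{soms}
A.~P. Soms.
Bounds for the $t$-tail area for arbitrary degrees of freedom.
Technical Summary Report 2105, Mathematics Research Center, University of Wisconsin--Madison, 1980.

\bibitem{wallace}
D.~L. Wallace.
Bounds on normal approximations to Student's and the chi-square distributions.
\emph{Ann. Math. Statist.}, 30(4):1121--1130, 1959.

\end{thebibliography}

\end{document}
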